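\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\CD}{{}^{C}\!D_t^{q}}

\begin{document}

\title[Approximate controllability under linear growth]{Approximate Controllability of Impulsive Non-local Subdiffusion Systems with Non-linearities of Arbitrary Linear Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove approximate controllability of an impulsive non-local Caputo system of any order $0<q<1$ in a Hilbert space, with a Volterra term, a distributed control and controls in the jumps. The non-linearity is continuous and of linear growth, and neither its growth constant nor the time steps need be small. We assume that the linear part is sectorial with compact resolvent and satisfies a weighted Hautus inequality in norms compatible with the non-linearity, that the adjoint control operators satisfy a joint injectivity condition, and that the non-local term is bounded and compact. The conclusion holds simultaneously at all nodes after the first impulse. It applies to time-fractional reaction--diffusion systems with pointwise non-linearities, a distributed control on an arbitrary non-empty open set, and a jump control with dense range. An example shows that controllability of the linear part alone is not sufficient.
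\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the control system
\begin{equation}\label{sys}
\begin{cases}
\CD x(t)=Ax(t)+f(t,x(t),(Hx)(t))+Bu(t),\quad t\in(0,b]\setminus\{t_1,\dots,t_m\},\\
x(0)+g(x)=x_0,\qquad \triangle x(t_i)=I_i(x(t_i^-))+Dv_i,\quad i=1,\dots,m.
\end{cases}
\end{equation}
Here $\CD$ is the Caputo derivative of order $0<q<1$, $m\ge1$, and $0=t_0<t_1<\dots<t_{m+1}=b$. The state space $X$ and the control space $U$ are real Hilbert spaces, and $B,D:U\to X$ are bounded linear operators. The memory term is $(Hx)(t)=\int_0^t h(t,r,x(r))\,dr$, and $\triangle x(t_i)=x(t_i^+)-x(t_i^-)$. The controls are the function $u$ and the vectors $v_1,\dots,v_m$.

Guechi, Debbouche and Torres \cite[Theorem 2]{GDT} assert that \eqref{sys} is approximately controllable for compact Lipschitz $f$ of linear growth, provided that each of the two controls satisfies a resolvent condition in the sense of \cite{BM}. These conditions say that either control alone approximately controls the linear part. Their argument has two limitations. The existence theorem on which it rests requires $M(1+d_i)<1$, where $d_i>0$ and $M$ bounds a solution operator equal to the identity at time zero. Moreover, its last step needs $f$, $g$ and the $I_i$ to stay bounded as the regularization parameter tends to zero, which does not follow from linear growth. The second limitation is essential: for unbounded $f$ the conclusion can fail, as Example~\ref{ex1} shows.

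A uniform bound on the non-linearity is customary in the resolvent approach. For later work on fractional systems, see Mahmudov \cite{Mah} on finite-approximate controllability, and Arora, Mohan and Dabas \cite{AMD}, who treat $1/2<q<1$ in separable reflexive spaces with bounded impulse maps. The latter authors also note that the linear form of the resolvent condition presupposes a Hilbert space.

For the heat equation controlled from an open subset, Fabre, Puel and Zuazua \cite{FPZ} allow every globally Lipschitz non-linearity. We know of no published counterpart for $q<1$. The linear autonomous case is due to Fujishiro and Yamamoto \cite{FY}. Unique continuation theorems that admit time-dependent coefficients, such as that of Lin and Nakamura \cite{LN}, assume zero initial data, whereas in a control problem the datum of the adjoint equation is the unknown. Steering by the jump alone amounts to a terminal value problem. This is well posed for linear autonomous diffusion \cite{SY,FLY}, but the semilinear result of Wu, Yang and Zhou \cite{WYZ} needs a time that is small in terms of the Lipschitz constant.

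Here we use the two controls together and remove both boundedness and smallness of $f$. The main result, Theorem~\ref{main}, holds for every $0<q<1$, for continuous $f$ and $h$ with any linear growth constant, and for arbitrary continuous impulse maps. It also gives exact control of any finite-dimensional projection of the state. The resolvent condition on $D$ is weakened. The one on $B$ is replaced by a Hautus inequality in a family of weighted norms, in which the growth constants of $f$ and $h$ must be uniform. Theorem~\ref{pde} verifies this for Dirichlet elliptic operators with smooth coefficients on smooth bounded domains, any non-empty open control set, and all pointwise non-linearities of linear growth. We keep the boundedness and compactness of $g$. We steer the state at $t_2,\dots,t_{m+1}$ and make no claim at $t_1$, before which no jump control has acted.

The main step is Theorem~\ref{obs}, an estimate for the adjoint equation with an arbitrarily small constant. We represent the resolvent of the unknown adjoint datum approximately in two ways: inside a sector by a Laplace transform from the final time, and outside it by a Mittag-Leffler transform from the impulse time. The Hautus inequality makes the two nearly agree on the common boundary, and a Cauchy integral then shows that both are small. This is a quantitative form of the classical argument that glues local resolvents and applies Liouville's theorem. Transforms with Mittag-Leffler kernels go back to Djrbashian \cite{Dj}. The weighted norms are of the kind used by Fursikov and Imanuvilov \cite{FI}, and a large Carleman parameter is used to absorb a non-linearity in a fixed point argument in \cite{ELM}.

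Section~\ref{s2} collects definitions and two lemmas from complex analysis. Section~\ref{s3} treats the linear system, and Section~\ref{s4} proves the main theorem. Section~\ref{s5} applies it to subdiffusion. Section~\ref{s6} contains two counterexamples.

\section{Preliminaries}\label{s2}

Spaces and operators are complexified when necessary, and $*$ denotes convolution on the half-line. We write $\CD p=d$ when
\[
p(t)=p(0)+\frac1{\Gamma(q)}\int_0^t(t-r)^{q-1}d(r)\,dr,
\]
and we put
\[
\gamma(t)=\frac{t^{-q}}{\Gamma(1-q)},\qquad E_q(z)=\sum_{n\ge0}\frac{z^n}{\Gamma(1+qn)}.
\]
Then $\CD E_q(\mu t^q)=\mu E_q(\mu t^q)$. The following assumption is in force throughout.

\begin{itemize}
\item[(H$_1$)] $A$ is closed and densely defined, with compact resolvent. There are $\vartheta_0\in(\pi/2,\pi)$ and $M,\lambda_0>0$ such that $(\lambda^q-A)^{-1}$ exists and has norm at most $M|\lambda|^{-q}$ for $|\arg\lambda|\le\vartheta_0$, $|\lambda|\ge\lambda_0$.
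\end{itemize}

Every generator of a $C_0$-semigroup with compact resolvent satisfies (H$_1$). Integrating along the boundary of the region in (H$_1$), define
\[
S_q(t)=\frac1{2\pi i}\int e^{\lambda t}\lambda^{q-1}(\lambda^q-A)^{-1}d\lambda,\qquad
T_q(t)=\frac1{2\pi i}\int e^{\lambda t}(\lambda^q-A)^{-1}d\lambda.
\]
We use the following standard consequences of these formulas; see \cite{Pr}. Both families are compact and norm continuous for $t>0$ and commute with $A$. The family $S_q$ is strongly continuous at $0$, where it is the identity. For $0<t\le b$ and $e\in\dom A$,
\begin{gather}
\|S_q(t)\|+t^q\|AS_q(t)\|+t^{1-q}\|T_q(t)\|+t\|AT_q(t)\|\le C,\label{bounds}\\
S_q=\gamma*T_q,\qquad S_q(t)e=e+\int_0^tT_q(r)Ae\,dr.\label{ident}
\end{gather}
The map $F\mapsto T_q*F$ is compact from $L^\infty(0,b;X)$ to $C([0,b],X)$, because $T_q$ is an $L^1$-limit of step functions with values of finite rank. We fix a real $\mu_0$ in the resolvent set and write $R_0=(\mu_0-A)^{-1}$.

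Let $J_i=[t_i,t_{i+1}]$. The space $PC$ of left continuous functions with jumps only at $t_1,\dots,t_m$ carries the supremum norm and is identified with $\prod_{i=0}^mC(J_i,X)$.

\begin{definition}[See \cite{GDT}]\label{mild}
A function $x\in PC$ is a \emph{mild solution} of \eqref{sys} if it satisfies the non-local condition and the jump conditions, and
\[
x(t)=S_q(t-t_i)x(t_i^+)+\int_{t_i}^tT_q(t-r)\bigl[f(r,x(r),(Hx)(r))+Bu(r)\bigr]dr
\]
for $t_i<t\le t_{i+1}$, $i=0,\dots,m$, where $x(t_0^+)=x(0)$.
\end{definition}

\begin{definition}
System \eqref{sys} is \emph{finite-approximately controllable at} $t_2,\dots,t_{m+1}$ if the following holds. For all $x_0,y_1,\dots,y_m\in X$, all $\varepsilon>0$ and every orthogonal projection $\Pi$ of finite rank, there are $u\in C^\infty([0,b],U)$, $v_1,\dots,v_m\in U$ and a corresponding mild solution $x$ with
\[
\|x(t_{i+1})-y_i\|\le\varepsilon,\qquad \Pi x(t_{i+1})=\Pi y_i,\qquad i=1,\dots,m.
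\]
\end{definition}

This property implies that the reachable set at time $b$ is dense.

Let $\Sigma_+=\{\mu\ne0:|\arg\mu|<q\pi/2\}$ and $\Sigma_-=\mathbb C\setminus\overline{\Sigma_+}$, and let $\Lambda$ be their common boundary. For a function $Z$ on $\Lambda$ with values in a complex Hilbert space, set
\begin{align*}
\|Z\|_{(\nu)}^2&=\int_\Lambda\|Z(\mu)\|^2|\mu|^{2\nu-1}|d\mu|,\\
[Z]_\nu^2&=\int_1^2\|Z(\eta\,\cdot)-Z\|_{(\nu)}^2\,(\eta-1)^{2q\nu-2}d\eta.
\end{align*}
The constants in the next two lemmas depend only on $q$ and $\nu$, and not on the Hilbert space.

\begin{lemma}\label{mellin}
Let $0<\nu<\min\{1,1/(2q)\}$, and let $E(z)$ be either $\exp(-z^{1/q})$ or $E_q(z)$. Suppose that $\psi$ is integrable on $(0,\infty)$ and that
$n(\psi)^2=\int_0^\infty t^{1-2q\nu}\|\psi(t)\|^2dt$ is finite. Then $Z(\mu)=\int_0^\infty E(\mu t^q)\psi(t)\,dt$ satisfies
\[
\|Z\|_{(\nu)}\le Cn(\psi),\qquad C^{-1}n(\psi)\le[Z]_\nu\le Cn(\psi).
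\]
\end{lemma}

\begin{proof}
The first kernel is bounded on $\overline{\Sigma_+}$ and the second on $\overline{\Sigma_-}$. Each is $O(1/|z|)$ in smaller sectors; see \cite{GKMR}. For $z=\nu+i\sigma$, the Mellin transform $m_\vartheta(z)=\int_0^\infty\rho^{z-1}E(\rho e^{i\vartheta})\,d\rho$ equals, respectively,
\begin{align*}
&q\,\Gamma(qz)e^{-i\vartheta z}&&\text{for }|\vartheta|<q\pi/2,\\
&\frac{\Gamma(z)\Gamma(1-z)}{\Gamma(1-qz)}e^{-i(\vartheta-\pi)z}&&\text{for }|\vartheta-\pi|<\pi-q\pi/2.
\end{align*}
These are the classical formulas for $\vartheta=0$ and $\vartheta=\pi$, followed by a rotation of the ray. The Mellin transform of $\rho\mapsto Z(\rho e^{i\vartheta})$ is $m_\vartheta(z)\widetilde\psi(z)$, where $\widetilde\psi(z)=\int_0^\infty t^{-qz}\psi(t)\,dt$ in the $L^2$ sense. By Plancherel's theorem,
\[
\int_{\mathbb R}\|\widetilde\psi(\nu+i\sigma)\|^2d\sigma=\frac{2\pi}q\,n(\psi)^2.
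\]

Stirling's formula gives $|m_\vartheta(z)|\le C(1+|\sigma|)^{q\nu-1/2}\le C$, uniformly in $\vartheta$. By dominated convergence, the formula for the transform of $Z$ therefore extends to the two rays of $\Lambda$. The limiting multipliers $m_\pm$ have no zeros on $\re z=\nu$. For each sign of $\sigma$, the exponential factors in Stirling's formula cancel in one of them. Hence
\[
|m_+(z)|^2+|m_-(z)|^2\asymp(1+|\sigma|)^{2q\nu-1},
\]
which gives the first inequality.

Dilation by $\eta$ multiplies Mellin transforms by $\eta^{-z}$, and
\[
\int_1^2|\eta^{-z}-1|^2(\eta-1)^{2q\nu-2}d\eta\asymp(1+|\sigma|)^{1-2q\nu}.
\]
Indeed, the integral is positive and continuous in $\sigma$, and its behaviour at infinity follows on taking $|\sigma|\log\eta$ as the variable. Multiplying the last two displays proves the remaining inequalities.
\end{proof}

\begin{lemma}\label{cauchy}
Let $Z_\pm$ be holomorphic in $\Sigma_\pm$, continuous on the closures, smooth along $\Lambda\setminus\{0\}$, and of size $O(1+|\mu|)$. Suppose that $Z_+(\mu)\to0$ as $\mu\to+\infty$. Then, for $0<\nu<1$,
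\[
\|Z_+\|_{(\nu)}+\|Z_-\|_{(\nu)}\le C\|Z_+-Z_-\|_{(\nu)}.
\]
\end{lemma}

\begin{proof}
Assume that $Y=Z_+-Z_-$ has finite norm. Orient $\Lambda$ as the boundary of $\Sigma_+$, and let
\[
\mathcal C(\mu)=\frac1{2\pi i}\int_\Lambda\frac{Y(\mu')}{\mu'-\mu}\,d\mu'.
\]
The Cauchy--Schwarz inequality gives
\[
\|\mathcal C(\mu)\|\le C\|Y\|_{(\nu)}|\mu|^{1/2-\nu}\operatorname{dist}(\mu,\Lambda)^{-1/2}.
\]
By the theorems of Plemelj and Morera, the functions $Z_\pm-\mathcal C$ form one holomorphic function on $\mathbb C\setminus\{0\}$. The mean of its norm over $|\mu|=\rho$ is $O(\rho^{-\nu}+\rho)$, so its Laurent series is a polynomial of degree at most one. It tends to zero along the positive axis, and therefore vanishes.

Thus $Z_\pm$ are the boundary values of $\mathcal C$. The Cauchy singular integral is bounded on $L^2(\Lambda,|\mu|^{2\nu-1})$ because $|2\nu-1|<1$; see \cite{BK}. Expansion in an orthonormal basis gives the same bound for vector-valued functions.
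\end{proof}

\section{The linear system}\label{s3}

We impose two conditions on the control operators.

\begin{itemize}
\item[(H$_2$)] There are bounded, self-adjoint, invertible operators $W_s$ on $X$, $s\ge s_0\ge1$, and a constant $C$ independent of $s$, such that
\begin{equation}\label{hautus}
(s^2+|\mu|)\|W_sz\|\le Cs^{1/2}\|W_s(\mu-A^*)z\|
\end{equation}
whenever $\re\mu\ge0$ and $z\in\dom A^*\cap\ker B^*$.
\item[(H$_3$)] $\dom A^*\cap\ker B^*\cap\ker D^*=\{0\}$.
\end{itemize}

We write $\|z\|_s=\|W_sz\|$. The dual norm is $|x|_s=\|W_s^{-1}x\|$.

\begin{remark}\label{remD}
The resolvent condition on $D$ in \cite{GDT} implies (H$_3$). For an interval of length $\tau$, that condition means that $S_q(\tau)D$ has dense range. The contour formula shows that $V=(\mu_0-A)S_q(\tau)$ is $\gamma(\tau)$ times the identity plus a compact operator. Since $S_q(\tau)=VR_0$, the operator $V$ has dense range, so it is invertible by the Fredholm alternative. Hence $S_q(\tau)^*=R_0^*V^*$ has range $\dom A^*$, and $D^*$ is injective on this range.
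\end{remark}

Fix $\tau\in(0,b]$ and put
\[
\delta=\frac{1-q}{12},\qquad\alpha=\frac12+2\delta.
\]
Then $\alpha<1$, $q\alpha<1/2$ and $q(1+\delta)<1$. For $0\le\kappa\le1$ define
\[
\varrho_\kappa(t)=\bigl(t^{1-2q\alpha}+\kappa t^{1-2q(1+\delta)}\bigr)(\tau-t)^{1-2q\delta},\qquad0<t<\tau.
\]
Let $\mathcal Y_\kappa$ and $\mathcal X_\kappa$ be the mutually dual spaces with norms
\[
\|G\|_{\mathcal Y_\kappa}^2=\int_0^\tau\|G(t)\|_s^2\,\varrho_\kappa(t)\,dt,\qquad
\|F\|_{\mathcal X_\kappa}^2=\int_0^\tau|F(t)|_s^2\,\varrho_\kappa(t)^{-1}dt.
\]
Near each endpoint, $\varrho_\kappa$ is comparable to a power with exponent in $(-1,1)$. Consequently, both spaces lie between $L^\infty$ and $L^1$, and the Hardy--Littlewood maximal operator is bounded on $L^2(\varrho_\kappa^{\pm1})$ \cite{Mu}. In particular,
\begin{equation}\label{maximal}
\text{convolution with $|t|^{q-1}\mathbf 1_{\{|t|<\eta\}}$ has norm $O(\eta^q)$ on $L^2(\varrho_\kappa^{\pm1})$.}
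\end{equation}

For $a\in X$ and $G\in\mathcal Y_0$, define
\begin{equation}\label{adj}
\begin{aligned}
\varphi(t)&=T_q(\tau-t)^*a+\int_t^\tau T_q(r-t)^*G(r)\,dr,\\
\zeta&=S_q(\tau)^*a+\int_0^\tau S_q(r)^*G(r)\,dr=\int_0^\tau\gamma(t)\varphi(t)\,dt.
\end{aligned}
\end{equation}
The last equality follows from \eqref{ident}. By \eqref{bounds}, \eqref{maximal} and $\delta<1$, we have $\varphi\in\mathcal Y_0$. If $x=S_qz+T_q*F$ with $F$ bounded, Fubini's theorem gives
\begin{equation}\label{dual}
\langle x(\tau),a\rangle+\int_0^\tau\langle x,G\rangle\,dt=\langle z,\zeta\rangle+\int_0^\tau\langle F,\varphi\rangle\,dt.
\end{equation}

\begin{theorem}\label{obs}
Assume (H$_1$) and (H$_2$). There are $C$ and $s_1$ such that, for all $s\ge s_1$, $a\in X$ and $G\in\mathcal Y_0$, the conditions $B^*\varphi=0$ a.e.\ and $\zeta=0$ imply
\[
\|\varphi\|_{\mathcal Y_0}\le Cs^{-2\delta}\|G\|_{\mathcal Y_0}.
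\]
\end{theorem}

\begin{proof}
In this proof $X$ carries the norm $\|\cdot\|_s$, and all constants are independent of $s$. Put $N=\|G\|_{\mathcal Y_0}+\|\varphi\|_{\mathcal Y_0}$. Integrals without limits are over $(0,\tau)$.

\emph{Step 1: scalar test functions.} Let $p$ be a scalar function with continuous Caputo derivative, and let $e\in\dom A$. Variation of constants gives $pe=S_q\,p(0)e+T_q*F$ with $F=(\CD p)e-pAe$. Insert this in \eqref{dual}. Since $\zeta=0$ and $e$ is arbitrary, we find that $\int p\varphi\in\dom A^*$ and that, for every $\mu$,
\begin{equation}\label{test}
(\mu-A^*)\int p\varphi=p(\tau)a+\int pG-\int(\CD p-\mu p)\varphi.
\end{equation}
Also $\int p\varphi\in\ker B^*$. Thus \eqref{hautus} applies to every vector of this form.

Choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes for $t\le\tau/3$ and equals $1$ for $t\ge2\tau/3$. For $r<t$ and $r<\tau$, respectively, set
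\[
k(t,r)=\frac q{\Gamma(1-q)}\frac{\chi(t)-\chi(r)}{(t-r)^{1+q}},\qquad
K(r)=\int_{\max\{r,0\}}^\tau k(t,r)\varphi(t)\,dt.
\]
We have $|k(t,r)|\le C(t-r)^{-q}$, and $k$ is bounded for $t\notin[\tau/4,3\tau/4]$. Use Young's inequality for the part of $\varphi$ on $[\tau/4,3\tau/4]$ and the $L^1$ bound for the rest. This gives $\|K\|_{L^2(0,\tau)}\le CN$. For $r<0$ we have $\|K(r)\|_s\le CN(\tau-r)^{-1-q}$. Therefore the functions
\[
G_0=(1-\chi)G+K\ \text{ on }(0,\tau),\qquad G_1=\chi G-K\ \text{ on }(-\infty,\tau)
\]
satisfy
\begin{equation}\label{Gs}
\|t^{1/2-q\alpha}G_0\|_{L^2}+\|(\tau-t)^{1/2-q\delta}G_1\|_{L^2}+\|G_1\|_{L^1}\le CN.
\end{equation}

\emph{Step 2: two approximate resolvents.} Write
\[
\mathcal L\psi(\mu)=\int_{-\infty}^\tau e^{-\mu^{1/q}(\tau-t)}\psi(t)\,dt,\qquad
\mathcal M\psi(\mu)=\int_0^\tau E_q(\mu t^q)\psi(t)\,dt,
\]
for $\mu\in\overline{\Sigma_+}$ and $\mu\in\overline{\Sigma_-}$, respectively. The Marchaud derivative
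\[
\mathbb Dp(t)=\frac q{\Gamma(1-q)}\int_{-\infty}^t\frac{p(t)-p(r)}{(t-r)^{1+q}}\,dr
\]
agrees with $\CD p$ for smooth $p$ vanishing on $(-\infty,0]$. Hence, if $p$ is bounded on $(-\infty,\tau]$ and smooth for $t>0$,
\begin{equation}\label{leib}
\CD(\chi p)(t)=\chi(t)\mathbb Dp(t)+\int_{-\infty}^tk(t,r)p(r)\,dr.
\end{equation}

For $p=e^{-\mu^{1/q}(\tau-t)}$ we have $\mathbb Dp=\mu p$. Testing \eqref{test} with $\chi p$ shows that $Z_+=\mathcal L(\chi\varphi)$ satisfies
\begin{equation}\label{plus}
(\mu-A^*)Z_+=a+\mathcal LG_1.
\end{equation}
For $p=E_q(\mu t^q)\mathbf 1_{\{t\ge0\}}$ we have $\mathbb Dp=\mu p+\gamma$ on $t>0$. By \eqref{leib},
\[
(\CD-\mu)\bigl((1-\chi)p\bigr)=-\chi\gamma-\int_0^tk(t,r)p(r)\,dr.
\]
Testing with $(1-\chi)p$ shows that $\Psi=\mathcal M((1-\chi)\varphi)$ satisfies
\begin{equation}\label{psi}
(\mu-A^*)\Psi=\beta+\mathcal MG_0,\qquad\beta=\int\chi\gamma\varphi.
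\end{equation}
Finally, testing with the smooth function $\chi\gamma$ and $\mu=0$ gives
\[
-A^*\beta=\gamma(\tau)a+e_0,\qquad e_0=\int\chi\gamma G-\int\CD(\chi\gamma)\,\varphi.
\]
Clearly $\|\beta\|_s+\|e_0\|_s\le CN$. It follows that $Z_-=(\beta-\mu\Psi)/\gamma(\tau)$ satisfies
\begin{equation}\label{minus}
(\mu-A^*)Z_-=a+\frac{e_0-\mu\mathcal MG_0}{\gamma(\tau)}.
\end{equation}

\emph{Step 3: gluing.} Subtract \eqref{minus} from \eqref{plus} on $\Lambda$. The unknown $a$ cancels, and \eqref{hautus} and \eqref{Gs} yield
\[
\|Z_+(\mu)-Z_-(\mu)\|_s\le\frac{Cs^{1/2}}{s^2+|\mu|}\bigl(N+|\mu|\,\|\mathcal MG_0(\mu)\|_s\bigr).
\]
Lemma~\ref{mellin} gives $\|\mathcal MG_0\|_{(\alpha)}\le CN$. For $\nu\in\{\delta,\alpha\}$ we have
\begin{equation}\label{elem}
\Bigl\|\frac1{s^2+|\mu|}\Bigr\|_{(\nu)}=C_\nu s^{2\nu-2},\qquad
\frac{|\mu|^{1+\nu-\alpha}}{s^2+|\mu|}\le s^{2(\nu-\alpha)}.
\end{equation}
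Thus $\|Z_+-Z_-\|_{(\nu)}\le Cs^{1/2+2(\nu-\alpha)}N$. The functions $Z_\pm$ satisfy the assumptions of Lemma~\ref{cauchy}, since $\varphi$ is integrable on a bounded interval and the two kernels are bounded in their sectors. We conclude that
\begin{equation}\label{weak}
\|Z_+\|_{(\delta)}\le Cs^{-1/2-2\delta}N,\qquad\|Z_-\|_{(\alpha)}\le Cs^{1/2}N.
\end{equation}

\emph{Step 4: return to $\varphi$.} Both \eqref{plus} and \eqref{psi} have the form $(\mu-A^*)Z(\mu)=c+Y(\mu)$ with $c$ independent of $\mu$. For $1\le\eta\le2$ this implies
\[
(\eta\mu-A^*)\bigl(Z(\eta\mu)-Z(\mu)\bigr)=Y(\eta\mu)-Y(\mu)-(\eta-1)\mu Z(\mu).
\]
Applying \eqref{hautus} and integrating, we get
\begin{equation}\label{diff}
[Z]_\nu\le Cs^{-3/2}[Y]_\nu+Cs^{1/2}\Bigl\|\frac{\mu Z}{s^2+|\mu|}\Bigr\|_{(\nu)}.
\end{equation}
Take $Z=Z_+$ and $\nu=\delta$. By Lemma~\ref{mellin}, \eqref{Gs} and \eqref{weak},
\[
\|\chi\varphi\|_{\mathcal Y_0}\le C[Z_+]_\delta\le C(s^{-3/2}+s^{-2\delta})N.
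\]
Next take $Z=\Psi$ and $\nu=\alpha$. Since $\mu\Psi=\beta-\gamma(\tau)Z_-$, the same results and \eqref{elem} give
\[
\|(1-\chi)\varphi\|_{\mathcal Y_0}\le C[\Psi]_\alpha\le C(s^{-3/2}+s^{2\alpha-3/2}+s^{-1})N.
\]
Now $2\alpha-3/2=4\delta-1/2\le-2\delta$. Hence $\|\varphi\|_{\mathcal Y_0}\le Cs^{-2\delta}N$. For large $s$, the term $\|\varphi\|_{\mathcal Y_0}$ in $N$ is absorbed by the left side.
\end{proof}

The parameter $\kappa$ allows us to replace the condition $\zeta=0$ by $D^*\zeta=0$.

\begin{lemma}\label{obs2}
Assume (H$_1$)--(H$_3$), and let $\theta>0$. For each sufficiently large $s$ there are $\kappa\in(0,1]$ and $C_s$ with the following property. If $a\in X$, $G\in\mathcal Y_\kappa$, $B^*\varphi=0$ a.e.\ and $D^*\zeta=0$, then
\begin{equation}\label{obsk}
\|\varphi\|_{\mathcal Y_\kappa}\le\frac\theta2\|G\|_{\mathcal Y_\kappa},\qquad
\|R_0^*a\|\le C_s\|G\|_{\mathcal Y_\kappa}.
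\end{equation}
\end{lemma}

\begin{proof}
For any $\kappa>0$, the Cauchy--Schwarz inequality shows that $t^{-q}G$ is integrable. By \eqref{bounds} and \eqref{adj}, $\zeta\in\dom A^*$. Also $B^*\zeta=\int\gamma B^*\varphi=0$. Thus $\zeta=0$ by (H$_3$). For large $s$, Theorem~\ref{obs} gives
\[
\|\varphi\|_{\mathcal Y_0}\le\frac\theta4\|G\|_{\mathcal Y_0}.
\]
Fix such an $s$. The constants below do not depend on $\kappa$.

Put $\psi(t)=T_q(t)^*a$. By \eqref{adj}, $\|\psi\|_{L^1(0,\tau)}\le C_s\|G\|_{\mathcal Y_0}$. The identities \eqref{ident} imply
\[
R_0^*a=R_0^*(\gamma*\psi)(t)-(AR_0)^*\int_0^t\psi(r)\,dr.
\]
Integration over $(0,\tau)$ gives $\|R_0^*a\|\le C_s\|G\|_{\mathcal Y_0}$, which proves the second inequality.

By \eqref{bounds}, $\|\psi(t)\|\le Ct^{-1}\|R_0^*a\|$. Let $G_2=G\mathbf 1_{(0,\tau/2)}$. For $t<\tau/4$, the substitution $r=\eta t$ in \eqref{adj} yields
\[
\|\varphi(t)\|\le C_s\|G\|_{\mathcal Y_0}+Ct^q\int_1^\infty(\eta-1)^{q-1}\|G_2(\eta t)\|\,d\eta.
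\]
By Minkowski's inequality, the norm of the last term in $L^2(t^{1-2q(1+\delta)}dt)$ is at most
\[
C\|t^{1/2-q\delta}G_2\|_{L^2}\int_1^\infty(\eta-1)^{q-1}\eta^{q\delta-1}d\eta\le C_s\|G\|_{\mathcal Y_0},
\]
because $q(1+\delta)<1$ and $\delta<\alpha$. On $(\tau/4,\tau)$ the weights $\varrho_0$ and $\varrho_1$ are comparable. Hence $\|\varphi\|_{\mathcal Y_1}\le C_s\|G\|_{\mathcal Y_0}$. Since $\varrho_0\le\varrho_\kappa\le\varrho_0+\kappa\varrho_1$, a small $\kappa$ gives the first inequality.
\end{proof}

\begin{lemma}\label{steer}
Let $\theta,s,\kappa$ be as in Lemma~\ref{obs2}, and write $\mathcal X=\mathcal X_\kappa$. Fix a compact set $\mathcal P\subset C([0,\tau],X)$, a vector $y\in X$, a number $\varepsilon>0$ and an orthogonal projection $\Pi$ of finite rank. There is $C_0>0$ such that the following holds for every $R>0$.

On $\mathcal P\times\{F\in C([0,\tau],X):\|F\|_{\mathcal X}\le R\}$ there is a continuous map $(P,F)\mapsto(u,v)$, with values in a bounded subset of a finite-dimensional subspace of $C_c^\infty((0,\tau),U)\times U$, such that
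\[
x=P+S_qDv+T_q*(Bu+F)
\]
satisfies
\[
\|x\|_{\mathcal X}\le\theta R+C_0,\qquad\|x(\tau)-y\|\le\varepsilon,\qquad\Pi x(\tau)=\Pi y.
\]
\end{lemma}

\begin{proof}
Let $\mathcal V\subset\mathcal X\times X$ consist of the pairs $(x,x(\tau))$ with $x=S_qDv+T_q*Bu$, where $u\in C_c^\infty((0,\tau),U)$ and $v\in U$. If $(G,a)\in\mathcal Y_\kappa\times X$ annihilates $\mathcal V$, then \eqref{dual} gives $B^*\varphi=0$ and $D^*\zeta=0$. Hence \eqref{obsk} holds.

Suppose first that $\Pi=0$. The compact set $\{P(\tau)-y:P\in\mathcal P\}$ lies within $\varepsilon/2$ of a finite subset of $\dom A=R_0X$. Thus
\[
|\langle P(\tau)-y,a\rangle|\le\frac\varepsilon2\|a\|+C\|R_0^*a\|.
\]
Put $x^0=P+T_q*F$. By \eqref{dual} and \eqref{obsk}, there is $C_0>0$, independent of $R$, such that
\[
\Bigl|\int_0^\tau\langle x^0,G\rangle\,dt+\langle x^0(\tau)-y,a\rangle\Bigr|
\le\frac12\Bigl((\theta R+C_0)\|G\|_{\mathcal Y_\kappa}+\varepsilon\|a\|\Bigr)
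\]
for all $(G,a)$ annihilating $\mathcal V$. Give $\mathcal X\times X$ the norm
\[
\|(x,e)\|_*=\max\bigl\{\|x\|_{\mathcal X}/(\theta R+C_0),\ \|e\|/\varepsilon\bigr\}.
\]
By the Hahn--Banach theorem, the point $Z=(x^0,x^0(\tau)-y)$ has distance at most $1/2$ from $\mathcal V$.

These points $Z$ form a relatively compact set. Indeed, removing the part of $T_q$ on $(0,\eta)$ changes the operator $F\mapsto(T_q*F,(T_q*F)(\tau))$ on $\mathcal X$ by $O(\eta^{q(1-\delta)})$, by \eqref{maximal} and the Cauchy--Schwarz inequality. The remaining kernel is a uniform limit of step functions with values of finite rank. Since $\varrho_\kappa$ and $\varrho_\kappa^{-1}$ are integrable, the corresponding operators are Hilbert--Schmidt and converge in norm.

We can therefore choose $V_1,\dots,V_n\in\mathcal V$ such that $\min_j\|Z+V_j\|_*<1$ for every such $Z$. Take the convex combination of controls producing the $V_j$, with coefficients proportional to $\max\{0,1-\|Z+V_j\|_*\}$. It depends continuously on $(P,F)$, and convexity of the norm gives the two required inequalities.

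For general $\Pi$, note that the final values of the elements of $\mathcal V$ are dense in $X$, by \eqref{obsk} with $G=0$. There is thus a linear map from $\Pi X$ to controls which assigns to $e$ a control whose final value has projection $e$. Carry out the construction above with a smaller accuracy $\varepsilon'$, and subtract the control assigned to $\Pi(x(\tau)-y)$. This changes $x$ uniformly by at most $C\varepsilon'$, with $C$ independent of $R$ and $\varepsilon'$. Choose $\varepsilon'$ small and increase $C_0$.
\end{proof}

\section{Approximate controllability}\label{s4}

Our assumptions on the non-linear terms are as follows.

\begin{itemize}
\item[(H$_4$)] The maps $f$ and $h$ are continuous. There are $L\ge1$, independent of $s$, and constants $C_s$ such that, for all $s\ge s_0$ and all arguments,
\[
|f(t,x,k)|_s\le L(|x|_s+|k|_s)+C_s,\qquad|h(t,r,x)|_s\le L|x|_s+C_s.
\]
\item[(H$_5$)] The maps $I_i:X\to X$ are continuous. The map $g:PC\to X$ is continuous, has bounded range, and sends bounded sets to relatively compact sets.
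\end{itemize}

No restriction is placed on the size of $L$.

\begin{theorem}\label{main}
Let $0<q<1$. Under (H$_1$)--(H$_5$), system \eqref{sys} is finite-approximately controllable at $t_2,\dots,t_{m+1}$. In particular, its reachable set at time $b$ is dense in $X$.
\end{theorem}

\begin{proof}
Fix $x_0$, the targets $y_i$, the accuracy $\varepsilon$ and the projection $\Pi$. We apply Section~\ref{s3}, after translation, to each interval $J_i$ with $i\ge1$. For the weights on that interval put
\[
\ell_i=\Bigl(\int\varrho_1\,dt\int\varrho_0^{-1}dt\Bigr)^{1/2},\qquad
\ell=1+\max_i\ell_i,\qquad\theta=\frac1{2L^2\ell}.
\]
These numbers do not depend on $s$. Fix one $s$ for which Lemma~\ref{obs2} holds with this $\theta$ on all $m$ intervals, and denote the resulting spaces $\mathcal X$ by $\mathcal X^i$.

For $w=(w_0,\dots,w_m)\in PC$, let $\mathcal Fw(t)=f(t,w(t),(Hw)(t))$. The map $\mathcal F$ is continuous on $PC$. If $w_0,\dots,w_{i-1}$ lie in given bounded sets, then (H$_4$) gives
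\[
|\mathcal Fw(t)|_s\le L^2\Bigl(|w_i(t)|_s+\int_{t_i}^t|w_i(r)|_s\,dr\Bigr)+c_i,\qquad t\in J_i.
\]
Here and below, $c_i$ denotes constants that depend on those sets but not on $w_i$. Since $\varrho_0\le\varrho_\kappa\le\varrho_1$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{F1}
\|\mathcal Fw\|_{\mathcal X^i}\le L^2\ell\,\|w_i\|_{\mathcal X^i}+c_i,\qquad i\ge1.
\end{equation}
Choose $\lambda\ge1$ with $4L^2\int_0^b|T_q(t)|_se^{-\lambda t}dt\le1$, where $|T_q(t)|_s$ is the operator norm for $|\cdot|_s$. If $|w_i(t)|_s\le M_ie^{\lambda(t-t_i)}$ on $J_i$, then
\begin{equation}\label{F2}
\Bigl|\int_{t_i}^tT_q(t-r)\mathcal Fw(r)\,dr\Bigr|_s\le\frac{M_i}2e^{\lambda(t-t_i)}+c_i.
\end{equation}

We now construct, by induction on $i$, non-empty bounded closed convex sets $\mathcal K_i\subset C(J_i,X)$ and continuous maps
\[
Q_i:\mathcal D_i=\{w\in PC:w_j\in\mathcal K_j\text{ for }j\le i\}\longrightarrow\mathcal K_i
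\]
such that the values $(Q_iw)(t_{i+1})$ form a relatively compact set.

For $i=0$ put
\[
Q_0w=S_q(\cdot)(x_0-g(w))+T_q*\mathcal Fw,\qquad
\mathcal K_0=\{w_0:|w_0(t)|_s\le M_0e^{\lambda t}\}.
\]
Since $g$ is bounded, \eqref{F2} shows that $Q_0$ maps $\mathcal D_0$ into $\mathcal K_0$ when $M_0$ is large. The values at $t_1$ are relatively compact, because $S_q(t_1)$ and convolution with $T_q$ are compact.

Let $i\ge1$, and suppose that the preceding sets and maps have been constructed. For $w\in\mathcal D_{i-1}$ put
\[
(P_iw)(t)=S_q(t-t_i)\bigl(e+I_i(e)\bigr),\qquad e=(Q_{i-1}w)(t_i).
\]
As $I_i$ is continuous, these functions lie in a compact set $\mathcal P_i\subset C(J_i,X)$. Let $C_0$ be the constant of Lemma~\ref{steer} for $\mathcal P_i$, $y_i$, $\varepsilon$ and $\Pi$. Since $L^2\ell\theta=1/2$, we can choose $R_i$ with
\[
L^2\ell(\theta R_i+C_0)+c_i\le R_i.
\]
Fix the control map of Lemma~\ref{steer} for $R=R_i$, and define
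\[
\mathcal K_i=\bigl\{w_i:\|w_i\|_{\mathcal X^i}\le\theta R_i+C_0,\quad|w_i(t)|_s\le M_ie^{\lambda(t-t_i)}\bigr\}.
\]
Whatever the value of $M_i$, inequality \eqref{F1} gives $\|\mathcal Fw\|_{\mathcal X^i}\le R_i$ on $\mathcal D_i$. Let $(u_i,v_i)$ be the control assigned to $(P_iw,\mathcal Fw|_{J_i})$, and set
\[
(Q_iw)(t)=(P_iw)(t)+S_q(t-t_i)Dv_i+\int_{t_i}^tT_q(t-r)\bigl[Bu_i(r)+\mathcal Fw(r)\bigr]dr.
\]
Lemma~\ref{steer} gives the first bound in the definition of $\mathcal K_i$, together with
\begin{equation}\label{hit}
\|(Q_iw)(t_{i+1})-y_i\|\le\varepsilon,\qquad\Pi(Q_iw)(t_{i+1})=\Pi y_i.
\end{equation}
The functions $P_iw$ and the controls are uniformly bounded independently of $M_i$. By \eqref{F2}, the second bound therefore holds when $M_i$ is large. Each term of $Q_iw$ ranges over a relatively compact subset of $C(J_i,X)$. This completes the induction.

The map $Q=(Q_0,\dots,Q_m)$ sends the bounded closed convex set $\mathcal D_m=\prod_i\mathcal K_i$ continuously into itself. By (H$_5$), $g(\mathcal D_m)$ is relatively compact, and hence so is $Q(\mathcal D_m)$. Schauder's theorem gives a fixed point $x$. It is a mild solution of \eqref{sys} for the jump controls $v_i$ and the smooth control $u$ equal to $0$ on $J_0$ and to $u_i$ on $J_i$. The conclusion follows from \eqref{hit}.
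\end{proof}

\begin{remark}
Definition~\ref{mild} restarts the fractional derivative at every impulse. If its lower limit is kept at $0$, the mild solution is defined instead by
\[
x(t)=S_q(t)x(0)+\sum_{0<t_j<t}S_q(t-t_j)\triangle x(t_j)+\int_0^tT_q(t-r)\bigl[\mathcal Fx(r)+Bu(r)\bigr]dr.
\]
Theorem~\ref{main} holds for this notion too. Let $P_iw$ collect the initial term, the earlier jumps, the term $S_q(t-t_i)I_i(e)$ and the integral over $(0,t_i)$. Since $S_q$ is compact and norm continuous on $[t_1,b]$, these functions again lie in a compact subset of $C(J_i,X)$ and depend continuously on $w$. The proof uses nothing else about $P_iw$.
\end{remark}

\section{Subdiffusion systems}\label{s5}

Let $\Omega\subset\mathbb R^d$ be a bounded connected open set with smooth boundary, and let $X=U=L^2(\Omega;\mathbb R^n)$. Let $A$ be a scalar uniformly elliptic operator
\[
A=\sum_{j,k}a_{jk}\partial_j\partial_k+\sum_jb_j\partial_j+c,
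\]
with real coefficients in $C^\infty(\overline\Omega)$ and $(a_{jk})$ symmetric and positive definite. It acts on each component, with domain $H^2\cap H_0^1$. Let $B$ be multiplication by the indicator function of a non-empty open set $\omega\subset\Omega$. Consider pointwise non-linearities
\[
f(t,x,k)(\xi)=\mathsf f(t,\xi,x(\xi),k(\xi)),\qquad h(t,r,x)(\xi)=\mathsf h(t,r,\xi,x(\xi)),
\]
where $\mathsf f$ and $\mathsf h$ are measurable in $\xi\in\Omega$ and jointly continuous in the other variables.

\begin{theorem}\label{pde}
In this setting, let $0<q<1$, and suppose that, for some $L\ge1$,
\[
|\mathsf f(t,\xi,y,k)|\le L(1+|y|+|k|),\qquad|\mathsf h(t,r,\xi,y)|\le L(1+|y|).
\]
If (H$_3$) and (H$_5$) hold, then \eqref{sys} is finite-approximately controllable at $t_2,\dots,t_{m+1}$.
\end{theorem}

\begin{proof}
Assumption (H$_1$) is classical. We take for $W_s$ multiplication by $e^{s\phi}$, with a smooth real $\phi$ chosen below. The pointwise bounds then give (H$_4$). It remains to prove \eqref{hautus}. This is the usual Carleman computation \cite{FI}, which we include in order to track $\mu$.

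It suffices to treat one component. Until the end of the proof, gradients, Hessians, the Laplacian and integrals refer to the Riemannian metric $(a_{jk})^{-1}$. Its $L^2$ norm is equivalent to the usual one, and $A^*-\Delta$ has order at most one.

By \cite[Lemma 1.1]{FI}, in the smooth form given in \cite[Lemma 2.68]{Co}, there is $\psi\in C^\infty(\overline\Omega)$ that is positive in $\Omega$, vanishes on $\partial\Omega$, and has no critical point in $\overline\Omega\setminus\omega$. Put $\phi=e^{\lambda\psi}$. Let $z\in H^2\cap H_0^1$ vanish on $\omega$, let $\re\mu\ge0$, and set $w=e^{s\phi}z$. Then $F=e^{s\phi}(\Delta-\mu)z$ equals $\mathcal Sw+\mathcal Nw$, where
\[
\mathcal S=\Delta+s^2|\nabla\phi|^2-\re\mu,\qquad
\mathcal N=-2s\nabla\phi\cdot\nabla-s\Delta\phi-i\im\mu.
\]
The terms containing $\mu$ do not contribute to $\re\langle\mathcal Sw,\mathcal Nw\rangle$. Integration by parts gives
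\begin{align*}
2\re\langle\mathcal Sw,\mathcal Nw\rangle={}&4s\int\phi''(\nabla w,\nabla\bar w)+4s^3\int\phi''(\nabla\phi,\nabla\phi)|w|^2\\
&-s\int(\Delta^2\phi)|w|^2-2s\int_{\partial\Omega}\partial_\nu\phi\,|\partial_\nu w|^2.
\end{align*}
The boundary contribution is non-negative, since the outer normal derivative of $\phi$ is non-positive. Pairing $\mathcal Sw$ with $\phi w$ and using $\re\mu\ge0$, we also get
\begin{equation}\label{grad}
\int\phi|\nabla w|^2\le s^2\lambda^2\int\phi^3|\nabla\psi|^2|w|^2+C_\lambda\|w\|\bigl(\|w\|+\|\mathcal Sw\|\bigr).
\end{equation}
Now $\phi''=\lambda^2\phi\,d\psi\otimes d\psi+\lambda\phi\,\psi''$. With $c_0=\max|\psi''|$, it follows that
\begin{align*}
2\re\langle\mathcal Sw,\mathcal Nw\rangle\ge{}&4s^3\lambda^3\int\phi^3|\nabla\psi|^2\bigl(\lambda|\nabla\psi|^2-2c_0\bigr)|w|^2\\
&-C_\lambda s\|w\|\bigl(\|w\|+\|\mathcal Sw\|\bigr).
\end{align*}
Since $w=0$ on $\omega$, we can fix $\lambda$, depending only on $\psi$, so that the first term is at least $s^3\|w\|^2$. Expand $\|F\|^2$, and use Young's inequality and then \eqref{grad}. For large $s$ this gives
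\[
s^3\|w\|^2+s\|\nabla w\|^2+\|\mathcal Sw\|^2\le C\|F\|^2.
\]
The Dirichlet Laplacian is self-adjoint and negative, so
\[
|\mu|\|w\|\le\|(\Delta-\mu)w\|\le\|F\|+Cs^2\|w\|+Cs\|\nabla w\|\le Cs^{1/2}\|F\|.
\]
Thus $(s^2+|\mu|)\|w\|\le Cs^{1/2}\|F\|$. Finally,
\[
\|e^{s\phi}(A^*-\Delta)z\|\le C(\|\nabla w\|+s\|w\|)\le Cs^{-1/2}\|F\|,
\]
whence $\|F\|\le2\|e^{s\phi}(\mu-A^*)z\|$ for large $s$. This proves (H$_2$), and Theorem~\ref{main} applies.
\end{proof}

\begin{remark}
Condition (H$_3$) holds if $D$ has dense range, or if it satisfies the resolvent condition of \cite{GDT} (Remark~\ref{remD}). It also holds if $D$ is multiplication by $\mathbf 1_{\Omega\setminus\omega}$. When $d\le3$, the elements of $\dom A^*$ are continuous. One may then take $D=\mathbf 1_{\omega'}$ for any dense open set $\omega'\subset\Omega$, however small its measure.
\end{remark}

\section{Two counterexamples}\label{s6}

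The function $E_q$ has a complex zero. Otherwise, being entire of finite order, it would be the exponential of a polynomial, which contradicts its algebraic decay on the negative axis. Choose $\mu_*$ with $E_q(\mu_*(b-t_m)^q)=0$. Such zeros were used by Cong and Tuan \cite{CT} to produce intersecting trajectories. In both examples we identify $\mathbb C$ with $\mathbb R^2$, let $D$ be the identity, and let $g$, $h$ and the $I_i$ vanish.

\begin{example}\label{ex1}
Let $X=U=\mathbb C^2$ and
\[
Ax=(x_2,0),\qquad Bu=(0,u_2),\qquad f(x)=(\mu_*x_1-x_2,0).
\]
The matrices $S_q(t)$ are invertible, and
\[
T_q(t)Bu=\Bigl(\frac{t^{2q-1}}{\Gamma(2q)}u_2,\ \frac{t^{q-1}}{\Gamma(q)}u_2\Bigr).
\]
So either control alone steers the linear part exactly to any state. For $q>1/2$, both controllability operators of \cite{GDT} are finite and invertible, and both resolvent conditions hold. Nevertheless, the first component of the full system solves $\CD x_1=\mu_*x_1$, and $x_1(b)=0$ for all controls. Hence, for every $0<q<1$, assumption (H$_2$) cannot be replaced by controllability of the linear part.
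\end{example}

\begin{example}
In Section~\ref{s5} take $n=2$ and let $A$ be the Dirichlet Laplacian, with first eigenvalue $-\lambda_1$ and eigenfunction $e_1$. Let $\mathsf f(y)=(\mu_*+\lambda_1)y$. If $u=0$, then $c(t)=\int_\Omega x(t)e_1\,d\xi$ solves $\CD c=\mu_*c$ on the last interval. Thus $c(b)=0$ for all jump controls. The distributed control therefore cannot be omitted from Theorem~\ref{pde}, even when the jumps act on the whole of $\Omega$. By that theorem, adding it on an arbitrarily small open set restores approximate controllability.
\end{example}

\begin{thebibliography}{99}

\bibitem{AMD} S. Arora, M. T. Mohan and J. Dabas, Approximate controllability of fractional order non-instantaneous impulsive functional evolution equations with state-dependent delay in Banach spaces, arXiv:2106.02939.

\bibitem{BM} A. E. Bashirov and N. I. Mahmudov, On concepts of controllability for deterministic and stochastic systems, SIAM J. Control Optim. 37 (1999), 1808--1821.

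\bibitem{BK} A. B\"ottcher and Yu. I. Karlovich, \emph{Carleson Curves, Muckenhoupt Weights, and Toeplitz Operators}, Birkh\"auser, 1997.

\bibitem{CT} N. D. Cong and H. T. Tuan, Generation of nonlocal fractional dynamical systems by fractional differential equations, J. Integral Equations Appl. 29 (2017); arXiv:1605.00087.

\bibitem{Co} J.-M. Coron, \emph{Control and Nonlinearity}, American Mathematical Society, 2007.

\bibitem{Dj} M. M. Djrbashian, \emph{Harmonic Analysis and Boundary Value Problems in the Complex Domain}, Birkh\"auser, 1993.

\bibitem{ELM} S. Ervedoza, J. Lemoine and A. M\"unch, Exact controllability of semilinear heat equations through a constructive approach, Evol. Equ. Control Theory 12 (2023).

\bibitem{FPZ} C. Fabre, J.-P. Puel and E. Zuazua, Approximate controllability of the semilinear heat equation, Proc. Roy. Soc. Edinburgh Sect. A 125 (1995), 31--61.

\bibitem{FLY} G. Floridia, Z. Li and M. Yamamoto, Well-posedness for the backward problems in time for general time-fractional diffusion equation, arXiv:2001.09444.

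\bibitem{FY} K. Fujishiro and M. Yamamoto, Approximate controllability for fractional diffusion equations by interior control, Appl. Anal. 93 (2014), 1793--1810.

\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{GKMR} R. Gorenflo, A. A. Kilbas, F. Mainardi and S. V. Rogosin, \emph{Mittag-Leffler Functions, Related Topics and Applications}, Springer, 2014.

\bibitem{GDT} S. Guechi, A. Debbouche and D. F. M. Torres, Approximate controllability of impulsive non-local non-linear fractional dynamical systems and optimal control, Miskolc Math. Notes 19 (2018), 255--271.

\bibitem{LN} C.-L. Lin and G. Nakamura, Unique continuation property for anomalous slow diffusion equation, Comm. Partial Differential Equations 41 (2016), 749--758.

\bibitem{Mah} N. I. Mahmudov, Finite-approximate controllability of fractional evolution equations: variational approach, Fract. Calc. Appl. Anal. 21 (2018), 919--936.

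\bibitem{Mu} B. Muckenhoupt, Weighted norm inequalities for the Hardy maximal function, Trans. Amer. Math. Soc. 165 (1972), 207--226.

\bibitem{Pr} J. Pr\"uss, \emph{Evolutionary Integral Equations and Applications}, Birkh\"auser, 1993.

\bibitem{SY} K. Sakamoto and M. Yamamoto, Initial value/boundary value problems for fractional diffusion-wave equations and applications to some inverse problems, J. Math. Anal. Appl. 382 (2011), 426--447.

\bibitem{WYZ} X. Wu, J. Yang and Z. Zhou, Numerical reconstruction and analysis of backward semilinear subdiffusion problems, arXiv:2505.03625.

\end{thebibliography}

\end{document}
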